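\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\spnewtheorem{algo}{Algorithm}{\bfseries}{\rmfamily}
\newcommand{\tup}[1]{\boldsymbol{#1}}
\newcommand{\pp}{\tup{p}}
\newcommand{\GG}{\tup{G}}
\newcommand{\SP}{\mathsf{SP}}
\newcommand{\St}{\mathit{St}}
\newcommand{\Lab}{\mathit{Lab}}
\newcommand{\OK}{\mathit{OK}}
\newcommand{\Rej}{\mathit{Rej}}
\newcommand{\rej}{\mathrm{rej}}

\title{Solvability of Boolean Solution Problems:\\
A Classification by Quantifier Prefix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A solution of a first-order sentence with unknown predicates is a sequence of
first-order formulas whose substitution for the unknowns makes the sentence
valid. Wernhard showed that for certain formula classes, in particular for
nullary unknowns, a solution exists exactly if the sentence becomes valid when
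the unknowns are existentially quantified. We admit unknowns of positive arity
and consider classes given by quantifier prefixes, arity bounds and the
presence of equality. Constants and nullary predicates are allowed. For the
function-free classes we determine where solvability is decidable and, if
binary known predicates are admitted, where Wernhard's criterion holds. With
unrestricted arities the maximal decidable prefix classes are $\exists^*$ and
$\exists\forall^*$, and the class $\forall^*$ is 2-NEXPTIME-complete. The prefix
$\forall\exists$ is undecidable, even without equality and with unknowns of arity at
most one. If arbitrary functions are admitted, the criterion holds only for
$\exists^*$ and only the quantifier-free case is decidable.
\end{abstract}

\section{Introduction}

Schröder's \emph{Auflösungsproblem} \cite{schroeder} asks for values of
unknowns that make a logical formula valid. The propositional case is well
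understood. Rudeanu \cite{rudeanu} develops the classical theory, its
algorithms returned under the name of Boolean unification \cite{mn}, and
solvability is $\mathrm{\Pi}^P_2$-complete \cite{kkr,baader}. Behmann
\cite{beh50} took up the question for monadic predicate logic. Eberhard, Hetzl
and Weller \cite{ehw} considered one unknown predicate and quantifier-free
solutions. They proved $\mathrm{\Pi}^P_2$-completeness for quantifier-free
inputs and, in languages with functions, undecidability for universal and for
existential inputs.

Wernhard \cite{wernhard} formulated the problem for predicate logic in
general. His central existence result \cite[Sect.~5.1]{wernhard} says that a
formula $F$ with unknowns $\pp$ has a solution if and only if $\exists\pp\,F$ is
valid. It assumes that $F$ belongs to a suitably closed class in which this
equivalence holds for single unknowns, and the classes for which he verifies
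the assumption have only nullary unknowns. For monadic formulas he obtains
witnesses under a relaxed notion of substitution, and he leaves constructive
methods for first-order inputs as a challenge. Since then, a decision
procedure has been found for affine problems over the rationals \cite{hz},
fixed-point solutions for Horn problems \cite{hk}, and witnesses from
terminating runs of the SCAN algorithm \cite{ahs}. Achammer and Hetzl
\cite{ah} outline an algorithm for existential inputs, and
Sofronie-Stokkermans \cite{sofronie} constructs most general solutions modulo
theories with quantifier elimination. We are not aware of an earlier
classification by quantifier prefix.

Here we give such a classification (Theorems~\ref{thm-main}
and~\ref{thm-fun}). It delimits the classes to which the validity criterion
extends and the classes in which solvability is decidable. In the decidable
function-free classes a second criterion holds, also where the first one
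fails, and it comes with an explicit solution. The border differs considerably
from that of the classical decision problem \cite{bgg}. Validity of
function-free sentences is decidable for $\forall^*\exists^*$, for
$\forall^*\exists\forall^*$ and for two-variable logic. Solvability is undecidable
for all of these, because it is undecidable for $\forall\exists$. It is
decidable for function-free $\exists\forall^*$ sentences with predicates of any
arity, and hence for all finite function-free clause sets.

Several ingredients are borrowed. Candidate solutions are combined by the case
distinction of \cite{ehw}, as generalized in \cite[Sect.~7.3]{wernhard}.
Existential inputs are handled with Herbrand's theorem, as in \cite{ah}.
Passing to finite tables over a homogeneous structure is familiar from
constraint satisfaction \cite{bpt,kkot}, and our structures for two existential
quantifiers correspond to the random models of Gurevich and Shelah \cite{gs}.
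Rosen \cite{rosen} used Ramsey theory to decide a second-order fragment that
covers validity of $\exists\pp\,F$ for relational universal $F$. That question
differs from solvability (Example~\ref{ex-fail}). Counter machines have been
used to prove undecidability of unification in modal logics \cite{wz}. The
difficulty specific to $\forall\exists$ is that the sentence must detect a
\emph{missing} step of a computation, although it has no prefix
$\exists\forall$ with which to say so.

Section~\ref{sec-prelim} fixes notation and Sect.~\ref{sec-class} states the
classification. Decision procedures are developed in Sect.~\ref{sec-dec}, the
validity criterion is examined in Sect.~\ref{sec-crit}, and undecidability is
proven in Sect.~\ref{sec-undec}. Section~\ref{sec-assemble} puts the parts
together, and Sect.~\ref{sec-concl} lists remaining questions.

\section{Notation and Preliminaries}
\label{sec-prelim}

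\subsection{Solution Problems}

Formulas are first-order with equality unless stated otherwise, and domains
are nonempty. A formula is \emph{function-free} if it has no functions of
positive arity. It may have constants and nullary predicates. The free
individual symbols of \cite{wernhard} are treated as constants.

\begin{definition}[Solution Problem, Solution]
A \emph{solution problem (SP)} $F[\pp]$ consists of a sentence $F$ and a
possibly empty sequence $\pp=p_1\ldots p_n$ of distinct predicates, the
\emph{unknowns}. The other symbols of $F$ are \emph{known}. A \emph{candidate}
is a sequence $\GG=G_1\ldots G_n$ of formulas without unknowns, where the free
variables of $G_i$ are among $x_1,\ldots,x_{\mathrm{arity}(p_i)}$. The sentence
$F[\GG]$ results from replacing each atom $p_i(\tup t)$ by $G_i(\tup t)$,
avoiding capture. A \emph{solution} is a candidate with $\models F[\GG]$.
\end{definition}

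Solutions may contain equality even if $F$ does not. Let $\sigma$ consist of the
known symbols of $F$, with one constant added if $F$ has none. It suffices to
consider candidates over $\sigma$. Indeed, a solution remains one if further
predicates are replaced by $\top$, and terms headed by further functions or
constants are replaced by a constant of $\sigma$. The solvable SPs are recursively
enumerable, since candidates and proofs can be enumerated.

\emph{Structure} means $\sigma$-structure. An \emph{expansion} of a structure $A$
adds interpretations of the unknowns. It is \emph{good} if it satisfies $F$,
and \emph{definable} if the added relations are defined in $A$ by
$\sigma$-formulas without parameters. Thus $\models\exists\pp\,F$ says that
every structure has a good expansion.

\subsection{Types and Homogeneous Structures}

Let $\sigma$ be function-free. We write $A_0$ for the substructure of $A$ formed
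by the values of the constants. The \emph{type} of an $n$-tuple in $A$ is the
set of literals in $x_1,\ldots,x_n$ and the constants, including equality
literals, that the tuple satisfies. We identify it with its conjunction. There
are finitely many $n$-types, and they can be listed effectively. The set of
$n$-types realized in $A$ is $T_n(A)$. The only member of $T_0(A)$ describes
$A_0$.

A structure is \emph{homogeneous} if any two tuples of the same type are
related by an automorphism. In a homogeneous structure, every relation that is
invariant under automorphisms is defined by a disjunction of types.

\subsection{Results Taken from the Literature}

\begin{description}
\item[(F1)] \emph{Fraïssé's theorem} \cite[Sect.~7.1]{hodges}. Let $\sigma$ be
  function-free and let $K$ be a nonempty class of finite structures that is
  closed under isomorphism and substructures and has the joint embedding and
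  amalgamation properties. Up to isomorphism there is a unique finite or
  countable homogeneous structure $H$, the \emph{limit} of $K$, into which
  exactly those finite structures embed that belong to $K$. If $X$ is a
  substructure of both $H$ and some $B\in K$, then $B$ embeds into $H$ by a
  map that fixes $X$ pointwise.
\item[(F2)] Validity is decidable for function-free sentences with equality
  whose predicates have arity at most one, and for quantifier-free sentences
  with functions and equality \cite{beh22,bgg}.
\item[(F3)] For sentences over unary and binary predicates only, validity is
  $\mathrm{\Sigma}^0_1$-complete for the prefix $\exists\exists\forall$ with
  equality (Goldfarb \cite{goldfarb}) and for the prefix
  $\exists\exists\exists\forall$ without equality (Surányi, see \cite{bgg}).
\item[(F4)] The following problem is 2-NEXPTIME-complete, by the standard
  encoding of computations as tilings \cite{bgg,veb}. Given are $n\geq1$ in
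  unary, a finite set of tiles with horizontal and vertical compatibility
  relations, and a tile $d_0$. The question is whether the square of side
  $2^{2^n}$ has a tiling with $d_0$ at $(0,0)$.
\end{description}

\section{The Classification}
\label{sec-class}

\subsection{Statement of the Results}

Throughout, $\Pi$ is a nonempty set of words over $\{\forall,\exists\}$ that is
closed under deletion of letters. The closure is harmless because vacuous
quantifiers can be inserted. We write $\exists^{\leq e}\forall^*$ for the set of
words $\exists^a\forall^b$ with $a\leq e$.

\begin{definition}[Prefix Classes, Validity Criterion]
For $k,u\in\{1,2,\ldots,\infty\}$, the class $\SP_=(\Pi,k,u)$ consists of the SPs
with a function-free prenex sentence whose prefix is in $\Pi$, whose known
predicates have arity at most $k$ and whose unknowns have arity at most $u$.
Equality is not counted as a known predicate. The equality-free members form
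$\SP(\Pi,k,u)$. The \emph{validity criterion} holds for a class if each member
$F[\pp]$ is solvable exactly if $\models\exists\pp\,F$.
\end{definition}

\begin{theorem}[Function-Free Solution Problems]
\label{thm-main}
Let $\mathcal C$ be $\SP_=(\Pi,k,u)$ or $\SP(\Pi,k,u)$.
\begin{enumerate}
\item[(a)] Suppose $k\geq2$. The validity criterion holds for $\mathcal C$ if
  and only if $\Pi\subseteq\exists^*\cup\{\forall\}$, or $u=1$ and
  $\Pi\subseteq\exists^*\cup\forall^*$.
\item[(b)] Solvability is decidable for $\mathcal C$ in each of the following
  cases:
  \begin{enumerate}
  \item[(i)] $k=1$;
  \item[(ii)] $\Pi\subseteq\exists^*\cup\exists^{\leq1}\forall^*$;
  \item[(iii)] $u=1$, $\mathcal C$ is equality-free and
    $\Pi\subseteq\exists^*\cup\exists^{\leq2}\forall^*$.
  \end{enumerate}
  In all other cases it is $\mathrm{\Sigma}^0_1$-complete.
\end{enumerate}
\end{theorem}

The next theorem completes the picture. Its statement on decidability is the
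counterpart, for arbitrary first-order solutions, of the results of
\cite{ehw}.

\begin{theorem}[Solution Problems with Functions]
\label{thm-fun}
Let $\mathcal C$ be obtained from $\SP_=(\Pi,k,u)$ or $\SP(\Pi,k,u)$ by admitting
arbitrary functions. The validity criterion holds for $\mathcal C$ if and only
if $\Pi\subseteq\exists^*$. Solvability is decidable for $\mathcal C$ if $\Pi$
contains only the empty word, and $\mathrm{\Sigma}^0_1$-complete otherwise.
\end{theorem}

\subsection{View as Definability in Single Structures}

A solution must work in all structures at once. The combination technique of
\cite{ehw} and \cite[Sect.~7.3]{wernhard}, together with a standard
compactness argument, lets us treat one structure at a time.

\begin{proposition}[Combination of Candidates]
\label{prop-local}
Let $F[\pp]$ be an SP.
\begin{enumerate}
\item[(a)] If $\GG^1,\ldots,\GG^r$ are candidates with
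  $\models\bigvee_jF[\GG^j]$, then the formulas
  \[G_i=\bigvee_{j=1}^r\Bigl(F[\GG^j]\land\bigwedge_{l<j}\lnot F[\GG^l]\land
  G^j_i\Bigr)\]
  form a solution.
\item[(b)] $F[\pp]$ is solvable if and only if every structure has a definable
  good expansion.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) In a given structure let $j$ be least such that $F[\GG^j]$ holds. There
$\GG$ and $\GG^j$ define the same relations.
(b) A solution defines a good expansion of each structure. Conversely, if each
structure has a definable good expansion, then the set of all sentences
$\lnot F[\GG]$ is unsatisfiable. By compactness so is a finite subset, and (a)
applies. \qed
\end{proof}

\section{Decidable Cases}
\label{sec-dec}

In this section $\sigma$ is function-free.

\subsection{Generic Structures}

\begin{proposition}[Generic Structure Lemma]
\label{prop-generic}
Let $e\in\{0,1,2\}$ and let $A$ be a structure. If $e=2$, assume that each
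$1$-type realized outside $A_0$ is realized by at least two elements. Then the
class $K$ of finite structures $B$ with $T_e(B)\subseteq T_e(A)$ has a
limit $H$. It satisfies $T_e(H)=T_e(A)$, and $T_m(A)\subseteq T_m(H)$ for all
$m$. The set $T_m(H)$ is computable from $T_e(A)$ and $m$.
\end{proposition}

\begin{proof}
The class $K$ is closed under substructures and contains every finite
substructure of $A$. In each member the constants form a copy of $A_0$, which
we identify with $A_0$. Hence joint embedding follows from amalgamation.

Let $B_1,B_2\in K$ intersect in a common substructure $B$, and form their
union. If $e\leq1$, the union is in $K$. Let $e=2$. For each pair
$b_1\in B_1\setminus B$, $b_2\in B_2\setminus B$ choose distinct
$a_1,a_2\in A\setminus A_0$ with the $1$-types of $b_1,b_2$, which the
assumption permits. On those tuples over $A_0\cup\{b_1,b_2\}$ that contain both
$b_1$ and $b_2$, copy the relations from $A_0\cup\{a_1,a_2\}$. Different pairs
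concern different tuples. Now $(b_1,b_2)$ has the type of $(a_1,a_2)$, so the
result is in $K$.

Thus (F1) applies, and $T_m(H)$ is the set of $m$-types realized in members of
$K$. This gives the two relations between sets of types. To compute $T_m(H)$
it suffices to inspect the members of size at most $m+|A_0|$. \qed
\end{proof}

\subsection{Solving with Type Tables}

A \emph{table} is a candidate whose components are disjunctions of types. Up
to order and repetition of disjuncts there are finitely many tables. Put
\[F^{\lor}=\bigvee_{\GG\text{ a table}}F[\GG].\]
For a single nullary unknown this is equivalent to Boole's
$F[\top]\lor F[\bot]$. In general it is stronger than $\exists\pp\,F$.

\begin{proposition}[Existence of a Solution in Terms of Tables]
\label{prop-table}
Let $F[\pp]$ be a function-free SP of one of the following kinds:
\begin{enumerate}
\item[(A)] all known predicates have arity at most one;
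\item[(B)] the prefix is in $\exists^*$;
\item[(C)] the prefix is in $\exists^e\forall^*$ with $e\leq1$;
\item[(D)] the prefix is in $\exists^e\forall^*$ with $e=2$, equality does not
  occur, and all unknowns have arity at most one.
\end{enumerate}
Then the following statements are equivalent, and it is decidable whether they
hold.
\begin{enumerate}
\item[(1)] $\models F^\lor$.
\item[(2)] $F[\pp]$ is solvable.
\item[(3)] Every structure $A$ has a good expansion that is invariant under
  the automorphisms of $A$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Prop.~\ref{prop-local}, (1) implies (2). Definable relations are invariant,
so (2) implies (3). For each kind we derive (1) from (3) and give a test.

(A) Every structure is homogeneous. Two tuples of the same type give a finite
partial injection that preserves $1$-types. It extends to a permutation that
preserves $1$-types, and such a permutation is an automorphism. Hence each
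invariant expansion is defined by a table. Validity of $F^\lor$ is decidable by
(F2).

(B) In $A_0$ distinct tuples have distinct types, so every expansion of $A_0$
is defined by a table. Thus (3) gives $A_0\models F^\lor$. As a disjunction of
existential sentences, $F^\lor$ then holds in $A$. To test (1), evaluate $F^\lor$
in the structures with $A=A_0$, of which there are finitely many up to
isomorphism.

(C) and (D). Let $F$ have $m$ quantifiers and matrix $\varphi$. For a structure
$A$ define $A^+$ as follows. In case (C), $A^+=A$. In case (D), add a second
copy of each element outside $A_0$, let $\pi\colon A^+\to A$ be the projection,
and let a predicate hold of a tuple if and only if it holds of its image under
$\pi$. Let $H_A$ be the limit that Prop.~\ref{prop-generic} provides for $A^+$
and $e$.

If $\GG$ is a table, then $\varphi[\GG]$ is quantifier-free and has a truth value
under each $m$-type. Since $H_A$ is homogeneous, $H_A\models F[\GG]$ is equivalent
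to the following condition.
\begin{quote}
$(*)$\quad There is $\tau\in T_e(A^+)$ such that $\varphi[\GG]$ is true under
every member of $T_m(H_A)$ whose restriction to the first $e$ variables is
$\tau$.
\end{quote}
Condition $(*)$ implies $A^+\models F[\GG]$: take a tuple of type $\tau$ for the
existential variables and use $T_m(A^+)\subseteq T_m(H_A)$. It also implies
$A\models F[\GG]$, which needs an argument only in case (D). There $\pi$ preserves
$1$-types, since the elements of $A_0$ have not been doubled. As the unknowns
have arity at most one, $\pi$ preserves all predicates in both directions
between the expansions of $A^+$ and $A$ defined by $\GG$. It is surjective and
respects the constants, so these expansions satisfy the same equality-free
sentences.

Now assume (3). Each $H_A$ is homogeneous and so satisfies $F[\GG]$ for some
table $\GG$. Hence for each $A$ some table satisfies $(*)$. We have just seen
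that this implies (1), so it is equivalent to (1). Condition $(*)$ depends on
$A$ only through $T_e(A^+)$, which is determined by $T_e(A)$. Every structure
has a substructure with the same $e$-types whose size is at most $|A_0|$ plus
$e$ times the number of $e$-types. It therefore suffices to check $(*)$ for
finitely many finite structures, which is effective by
Prop.~\ref{prop-generic}. \qed
\end{proof}

\begin{algo}[$\mathsf{SOLVE}$-$\mathsf{BY}$-$\mathsf{TABLES}$]

\noindent\textsc{Input:} A function-free SP $F[\pp]$ of one of the kinds
(A)--(D).

\noindent\textsc{Method:} Test $\models F^\lor$ as in the preceding proof. If the
test succeeds, apply Prop.~\ref{prop-local}(a) to the list of all tables.

\noindent\textsc{Output:} The resulting solution, or the answer that none
exists.
\end{algo}

Kind (A) includes the monadic problems of \cite[Sect.~7.4]{wernhard}. They are
decided here under the ordinary notion of substitution, and the unknowns may
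have any arity. From the output, a most general solution is obtained with the
rigorous solution of \cite[Sect.~6.2]{wernhard}.

\subsection{Complexity of the Universal Case}

\begin{proposition}[Universal Solution Problems]
Every solvable member of $\SP_=(\forall^*,\infty,\infty)$ has a quantifier-free
solution. Solvability is 2-NEXPTIME-complete for this class and for
$\SP(\forall^*,\infty,\infty)$.
\end{proposition}

\begin{proof}
For $e=0$, condition $(*)$ depends only on the $0$-type of $A$. A solvable SP
thus has, for each $0$-type $\tau$, a table that works in all structures with
$0$-type $\tau$. Keep from that table the disjuncts that contain $\tau$, and
join the results over all $\tau$. This yields a single table that is a
solution. For an input of length $\ell$, ignoring unknowns that do not occur in
$F$, there are at most $2^{2^{O(\ell\log\ell)}}$ types of the relevant lengths. We
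can guess a table and evaluate the matrix under all types in doubly
exponential time.

For hardness take an instance of (F4). The known symbols are constants $0,1$, a
unary predicate $U$ and an $(n+1)$-ary predicate $R$. Write $R^1$ for $R$ and
$R^0$ for $\lnot R$. The \emph{value} of an element $a$ is the number below
$2^{2^n}$ whose bit at position $\tup b\in\{0,1\}^n$ is the truth value of
$R(a,\tup b)$. Fix a deterministic finite automaton, with start state $s_0$ and
transition function $\delta$, that reads two numbers in parallel, lowest bit
first. Its last state shall show whether the first number is zero and whether
the second exceeds the first by one. For each state $s$ take an
$(n+2)$-ary unknown $r_s$. For all $s$, all bits $\beta,\beta'$ and all
$0\leq l<n$, with $\tup z$ a sequence of $n-l-1$ variables, form
\begin{gather*}
R^\beta(y,0^n)\land R^{\beta'}(y',0^n)\to r_{\delta(s_0,\beta,\beta')}(y,y',0^n),\\
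r_s(y,y',\tup z01^l)\land R^\beta(y,\tup z10^l)\land R^{\beta'}(y',\tup z10^l)
\to r_{\delta(s,\beta,\beta')}(y,y',\tup z10^l).
\end{gather*}
Let $\mathit{Zero}(y)$ and $\mathit{Succ}(y,y')$ be the disjunctions of
$r_s(y,y,1^n)$ and of $r_s(y,y',1^n)$ over the respective states. With a binary
unknown $t_d$ for each tile, add $\bigvee_dt_d(y,z)$ and
\begin{align*}
&\mathit{Zero}(y)\to\lnot t_d(y,y)&&\text{for }d\neq d_0,\\
&\mathit{Succ}(y,y')\to\lnot(t_d(y,z)\land t_{d'}(y',z))
 &&\text{for horizontally incompatible }d,d',\\
&\mathit{Succ}(y,y')\to\lnot(t_d(z,y)\land t_{d'}(z,y'))
 &&\text{for vertically incompatible }d,d'.
\end{align*}
Let $F$ be the universal closure of the implication from $\lnot U(0)\land U(1)$ to
the conjunction of all these formulas. It has polynomial size.

Suppose a tiling exists, and let $A$ satisfy the antecedent, so that
$0\neq1$. Let $r_s(a,a',\tup b)$ hold if $\tup b\in\{0,1\}^n$ and the automaton,
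run on the values of $a,a'$, is in state $s$ after position $\tup b$. Let
$t_d(a,a')$ hold if $d$ is the tile at the pair of values. This expansion is
definable and good. If the antecedent fails, every expansion is good. So $F$
is solvable by Prop.~\ref{prop-local}.

Conversely, a solution gives a good expansion of a structure that satisfies
the antecedent and in which every value occurs. By induction on positions, each
$r_s$ contains the relation just described. Choose one element for each value
and, for each pair $a,a'$ of chosen elements, one $d$ with $t_d(a,a')$. This is
a tiling. \qed
\end{proof}

\section{Validity as Condition for the Existence of Solutions}
\label{sec-crit}

Solvability always implies $\models\exists\pp\,F$. The converse holds in three
cases. The proof of the third adapts the usual argument for the indivisibility
of the random graph.

\begin{proposition}[Cases Where Validity Suffices]
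\label{prop-crit}
An SP $F[\pp]$ with $\models\exists\pp\,F$ is solvable if
\begin{enumerate}
\item[(a)] its prefix is in $\exists^*$, where functions are allowed, or
\item[(b)] it is function-free and has the prefix $\forall$, or
\item[(c)] it is function-free, its prefix is in $\forall^*$ and its unknowns
  have arity at most one.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\varphi$ be the matrix of $F$. By Prop.~\ref{prop-local} it suffices to find
a definable good expansion of a given structure $A$.

(a) The substructure formed by the values of ground terms has a good
expansion. There $\varphi(\tup t)$ holds for some ground terms $\tup t$. Define
$p_i$ in $A$ by the disjunction of $\tup x=\tup s$ over those atoms
$p_i(\tup s)$ of $\varphi(\tup t)$ that are true in that expansion. All atoms of
$\varphi(\tup t)$ keep their truth values.

(b) Take a good expansion $A^*$ of $A$ and one representative of each $1$-type
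realized outside $A_0$. On tuples over $A_0$ interpret the unknowns as in
$A^*$. If $a\notin A_0$ has the representative $a'$, copy the interpretation on
$A_0\cup\{a\}$ from that of $A^*$ on $A_0\cup\{a'\}$. On all other tuples let the
unknowns be false. The value on a tuple depends only on its type, so the
expansion is definable. Each element lies in a substructure that embeds into
$A^*$, and therefore satisfies $\varphi$.

(c) Let $H$ be the limit of Prop.~\ref{prop-generic} for $A$ and $e=0$, and let
$H^*$ be a good expansion of it. The \emph{color} of an element is the list of
truth values that the unary unknowns have on it. Let $\tau$ be a $1$-type
realized outside $H_0$. A \emph{$\tau$-extension} of a finite substructure $X$
of $H$ is a structure that extends $X$ by one new element of type $\tau$. We
claim that there are a color $\chi(\tau)$ and a finite set
$Y_\tau\subseteq H\setminus H_0$ with this property: if $X$ is disjoint from
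$Y_\tau$, then each $\tau$-extension of $X$ is realized in $H$ by infinitely many
elements of color $\chi(\tau)$.

Suppose not. For the colors $i=1,2,\ldots$ in turn we then find a finite
substructure $X_i$ that is disjoint from $\bigcup_{l<i}X_l\setminus H_0$, and a
$\tau$-extension of $X_i$ with only finitely many realizations of color $i$.
The $X_i$ overlap only in $H_0$, over which the extensions agree. So all these
extensions are restrictions of one $\tau$-extension of $\bigcup_iX_i$. Applying
(F1) to structures with many copies of the new element shows that it has
infinitely many realizations. Infinitely many of them have the same color,
a contradiction.

Expand $A$ by copying from $H^*$ the nullary unknowns and the colors of the
constants, and by giving every other element of type $\tau$ the color
$\chi(\tau)$. This expansion is definable. By the claim, each of its finite
substructures can be embedded into $H^*$ element by element, avoiding the finite
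set $\bigcup_\tau Y_\tau$. Since $F$ is universal, the expansion is good. \qed
\end{proof}

\begin{example}[Valid but Unsolvable]
\label{ex-fail}
Consider
\begin{align*}
F_1[p]&=\exists y\forall z\,\bigl(U(z)\to U(y)\land(p(z)\leftrightarrow R(y,z))\bigr),\\
F_2[p]&=\forall y\forall z\,\bigl(R(y,z)\land\lnot R(y,y)\to
 (p(y,z)\leftrightarrow\lnot p(z,y))\bigr).
\end{align*}
For both, every structure has a good expansion. For $F_1$ choose $y\in U$, if
there is one, and let $p$ be the set of its $R$-successors. For $F_2$ let $p$
be a strict linear order. Now take the domain $\{0,1,2\}$, where the constant
of $\sigma$ denotes $0$, with $U=\{1,2\}$ and $R=\{(1,2),(2,1)\}$. Exchanging
$1$ and $2$ is an automorphism, and it preserves no good expansion for $F_1$
or for $F_2$. So neither SP is solvable.
\end{example}

\section{Undecidable Cases}
\label{sec-undec}

\subsection{Background: Counter Machines}

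A \emph{machine} $M$ is a deterministic two-counter machine \cite{minsky},
started with both counters zero. It has an accepting and a rejecting halting
state, the latter called $\rej$, and a start state $s_0$ that is not halting and
is never re-entered. A \emph{label} $\lambda$ consists of a state and the
outcomes of the two zero tests. For each label with a non-halting state, $M$
prescribes a next state $s(\lambda)$ and changes
$d_1(\lambda),d_2(\lambda)\in\{-1,0,1\}$ of the counters. A counter that is zero is
not decremented. Let $h_1(t),h_2(t)$ be the counter values at time $t$. Time is
treated as a further counter, with $h_0(t)=t$ and $d_0(\lambda)=1$. We need a
standard fact.

\begin{proposition}[Effective Inseparability]
\label{prop-insep}
Let $X$ be a recursively enumerable set of machines that contains every
accepting machine and no rejecting one. Then $X$ is
$\mathrm{\Sigma}^0_1$-complete, and some machine outside $X$ does not reject.
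\end{proposition}

\begin{proof}
Let $W$ be recursively enumerable. By the recursion theorem and the simulation
of programs by counter machines, we can compute from $n$ a machine $M_n$ that
enumerates $W$ and $X$ in parallel. It accepts if it first finds $n\in W$, and
rejects if it first finds $M_n\in X$. The latter is impossible. Hence $n\in W$
if and only if $M_n\in X$. For $n\notin W$ the machine $M_n$ is outside $X$ and
does not reject. \qed
\end{proof}

\subsection{The Prefix $\forall\exists$}

\begin{proposition}[Reduction to $\forall\exists$]
\label{prop-ae}
From a machine $M$ one can compute an SP $F_M[\pp]$ with prefix
$\forall\exists$, without equality, functions and constants, with unary and
binary known predicates, and with unknowns of arity at most one, such that:
\begin{enumerate}
\item[(a)] If $M$ rejects, then some finite structure has no good expansion.
\item[(b)] If $M$ does not reject, then $\models\exists\pp\,F_M$.
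\item[(c)] If $M$ accepts, then $F_M[\pp]$ is solvable.
\end{enumerate}
\end{proposition}

The unknowns will certify that a structure is not a complete rejecting run.
One kind of certificate exposes inconsistent counter values, and another
exposes a run that breaks off. We develop them in three lemmas.

The known predicates are unary $Z_1,Z_2$, a unary $Q_s$ for each state, and
binary $S,L_0,L_1,L_2$. Put
$\St_s(x)=Q_s(x)\land\bigwedge_{s'\neq s}\lnot Q_{s'}(x)$. For a label $\lambda$
with state $s$, let $\Lab_\lambda(x)$ be the conjunction of $\St_s(x)$ with $Z_j(x)$
or $\lnot Z_j(x)$ for $j=1,2$, according to whether $\lambda$ says that counter $j$
is zero. These formulas exclude each other. Let $Z_0(x)$ abbreviate
$\Lab_\lambda(x)$ for the initial label. For non-halting $\lambda$ put
\[N_\lambda(x,y)=S(x,y)\land\Lab_\lambda(x)\land\St_{s(\lambda)}(y),\]
and let $N(x,y)$ be the disjunction of all $N_\lambda(x,y)$.

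If $M$ rejects at time $n$, its \emph{run structure} $B_M$ has the domain
$\{0,\ldots,n\}$. The unary predicates record the labels, $S$ is the successor
relation, and $L_j(a,b)$ means $h_j(a)<h_j(b)$. In $B_M$ the formula $N$ defines
$S$, and $Z_0$ holds exactly at $0$.

For $j\in\{0,1,2\}$ let $E_j$ be the following set of pairs of a formula
$\theta(x,y)$ and a weight $w$.
\[
\begin{array}{l@{\qquad}l@{\qquad}c@{\qquad}l}
&\theta(x,y)&w\\[2pt]
\text{(E1)}&L_j(x,y)&1\\
\text{(E2)}&\lnot L_j(y,x)&0\\
\text{(E3)}&N_\lambda(x,y)&d_j(\lambda)&\text{for each non-halting }\lambda\\
\text{(E4)}&N_\lambda(y,x)&-d_j(\lambda)&\text{for each non-halting }\lambda\\
\text{(E5)}&Z_j(x)&0\\
\text{(E6)}&Z_j(x)\land\lnot Z_j(y)&1\\
\text{(E7)}&L_0(x,y)\land\lnot N(x,y)&2&\text{only for }j=0
\end{array}
\]
If $(\theta,w)\in E_j$ and $\theta(a,b)$ holds in a structure, we speak of a
\emph{$j$-edge} of weight $w$ from $a$ to $b$. Inspection of the list shows:
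\begin{equation}
\label{eq-sound}
\text{In $B_M$, a $j$-edge of weight $w$ from $a$ to $b$ implies }
h_j(b)-h_j(a)\geq w.
\end{equation}
A \emph{$j$-defect} is a closed walk of at most five $j$-edges with positive
total weight. Elements may repeat in it. With unary unknowns $p_i$ for
$-36\leq i\leq36$, put
\[
\Phi_j(x,y)=\Bigl(\bigvee_ip_i(y)\Bigr)\land\bigwedge_i\Bigl(p_i(x)\to
\bigvee_{\substack{(\theta,w)\in E_j,\;i'\\ i'+5w>i}}
\bigl(\theta(x,y)\land p_{i'}(y)\bigr)\Bigr).
\]

\begin{proposition}[Defect Lemma]
\label{prop-defect}
If $M$ rejects, no expansion of $B_M$ satisfies $\forall x\exists y\,\Phi_j$. For any
$M$, every structure with a $j$-defect has a definable expansion that satisfies
it.
\end{proposition}

\begin{proof}
Suppose an expansion of $B_M$ satisfies the sentence. Then some $p_i$ is
nonempty. Among the pairs $(a,i)$ with $p_i(a)$ choose one that maximizes
$5h_j(a)+i$. The witness for $x=a$ gives a pair $(b,i')$ with $p_{i'}(b)$ and,
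by~(\ref{eq-sound}), $5h_j(b)+i'\geq5h_j(a)+5w+i'>5h_j(a)+i$. This contradicts
the choice.

Now let a defect use the pairs $(\theta_1,w_1),\ldots,(\theta_\ell,w_\ell)$, where
$\ell\leq5$, and read indices cyclically. Let $P_l$ be the set of elements at
which the $l$-th edge starts in some closed walk with these formulas. The sets
$P_l$ are definable and nonempty, and for each $a\in P_l$ there is
$b\in P_{l+1}$ with $\theta_l(a,b)$. Put $\gamma_1=0$ and
$\gamma_{l+1}=\gamma_l-5w_l+1$ for $l<\ell$. Then $|\gamma_l|\leq36$. Moreover,
$\gamma_{l+1}+5w_l>\gamma_l$ for all $l$, where the case $l=\ell$ follows from
\[\gamma_1+5w_\ell-\gamma_\ell=5(w_1+\cdots+w_\ell)-(\ell-1)>0.\]
For $a\in\bigcup_lP_l$ let $\gamma(a)=\max\{\gamma_l\mid a\in P_l\}$, and interpret
$p_i$ by the set of those $a$ with $\gamma(a)=i$. This is definable. For $x$ outside
$\bigcup_lP_l$, any $y$ inside is a witness. Otherwise choose $l$ with $x\in P_l$
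and $\gamma(x)=\gamma_l$, and choose $y\in P_{l+1}$ with $\theta_l(x,y)$. Then
$\gamma(y)+5w_l\geq\gamma_{l+1}+5w_l>\gamma(x)$, so $\Phi_j(x,y)$ holds. \qed
\end{proof}

In a structure without defects, $L_j$ is irreflexive by (E1), and
\begin{equation}
\label{eq-zero}
Z_j(a)\quad\text{implies}\quad L_j(a,b)\leftrightarrow\lnot Z_j(b)
\qquad(j=0,1,2).
\end{equation}
Indeed, $L_j(a,b)\land Z_j(b)$ would give a defect by (E1) and (E5), and
$\lnot L_j(a,b)\land\lnot Z_j(b)$ would give one by (E6) and (E2). A \emph{path}
is a sequence $a_0,a_1,\ldots$ with $Z_0(a_0)$ and $N(a_r,a_{r+1})$ for
consecutive members.

\begin{proposition}[Path Lemma]
\label{prop-path}
If $a_0,\ldots,a_t$ is a path in a structure without defects, then $M$ makes at
least $t$ steps, and each $a_r$ satisfies $\Lab_\lambda$ for the label $\lambda$ of
$M$ at time $r$.
\end{proposition}

\begin{proof}
We use induction on $t$ and show in addition that for $j=1,2$ and all
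$r,r'\leq t$
\begin{equation}
\label{eq-comp}
L_j(a_r,a_{r'})\quad\text{if and only if}\quad h_j(r)<h_j(r').
\end{equation}
The case $t=0$ is immediate. Assume the statements for $t$, and let
$N(a_t,a_{t+1})$ hold. Then the label $\lambda$ at time $t$ is non-halting,
$N_\lambda(a_t,a_{t+1})$ holds, and $a_{t+1}$ carries the correct state. Fix
$j\in\{1,2\}$ and write $h=h_j$ and $d=d_j(\lambda)=h(t+1)-h(t)$. There are an edge
of weight $d$ from $a_t$ to $a_{t+1}$ and an edge of weight $-d$ back.

\emph{Claim.} If $r,r'\leq t$, $v\in\{-1,0,1,2\}$ and $h(r')-h(r)\geq v$, then
there is a walk from $a_r$ to $a_{r'}$ with at most three edges and weight at
least $v$.

For $v=0$ and $v=1$, a single edge (E2) or (E1) is provided
by~(\ref{eq-comp}). For $v=2$, some $r''\leq t$ has $h(r)<h(r'')<h(r')$, because
$h$ changes by at most one in each step. Two edges (E1) suffice. For $v=-1$
only the case $h(r')=h(r)-1$ remains. Then $h(r)\geq1$, and the first time $r''$
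with $h(r'')=h(r)$ satisfies $h(r''-1)=h(r)-1$. The walk
$a_r,a_{r''},a_{r''-1},a_{r'}$ with edges (E2), (E4), (E2) has weight $-1$. This
proves the claim.

Suppose that~(\ref{eq-comp}) fails for $t+1$ and some $r\leq t$, in either
order. The wrong literal is an edge (E1) or (E2) whose weight $w\in\{0,1\}$
exceeds the true difference of the counter values. There are two cases.
\begin{itemize}
\item The edge leads from $a_r$ to $a_{t+1}$, and $h(t+1)-h(r)\leq w-1$. Then
  $h(r)-h(t)\geq1-w+d$. Continue to $a_t$ with weight $-d$, and from there to
  $a_r$ by the claim with $v=1-w+d$.
\item The edge leads from $a_{t+1}$ to $a_r$, and $h(r)-h(t+1)\leq w-1$. Then
  $h(t)-h(r)\geq1-w-d$. Continue to $a_t$ by the claim with $v=1-w-d$, and from
  there to $a_{t+1}$ with weight $d$.
\end{itemize}
Both walks are closed, have at most five edges and have weight at least one,
which is impossible. Together with irreflexivity this proves~(\ref{eq-comp}) up
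to $t+1$. Finally, $Z_j(a_0)$ holds. By~(\ref{eq-zero}) and~(\ref{eq-comp}),
$Z_j(a_{t+1})$ therefore holds exactly if $h(t+1)=0$. So $a_{t+1}$ carries the
correct label. \qed
\end{proof}

It remains to certify that a path breaks off. A unary unknown $q$ marks
elements that are claimed to have no successor, and all elements take part in
confirming the claim:
\begin{align*}
\Phi_3(x,y)={}&\lnot\bigl(q(x)\land\St_\rej(x)\bigr)\land
\Bigl(\bigl(Z_0(x)\land q(y)\bigr)\lor\bigl(N(y,x)\land\lnot q(y)\bigr)\\
&\hspace{11em}\lor\bigl(q(y)\land L_0(y,x)\land\lnot N(y,x)\bigr)\Bigr).
\end{align*}

\begin{proposition}[Gap Lemma]
\label{prop-gap}
If $M$ rejects, no expansion of $B_M$ satisfies $\forall x\exists y\,\Phi_3$. For any
$M$, let $A$ be a structure without defects that has a path $a_0,\ldots,a_t$
whose last member has no $N$-successor and does not satisfy $\St_\rej$. Then a
definable expansion of $A$ satisfies $\forall x\exists y\,\Phi_3$.
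\end{proposition}

\begin{proof}
Suppose an expansion of $B_M$ satisfies the sentence. For $x=0$ only the first
disjunct can hold, so $q$ has a least element $b$. By the first conjunct,
$b<n$. Consider $x=b+1$. The first disjunct fails since $x\neq0$. The second
fails since the only predecessor of $x$ is $b\in q$. The third would need a
member of $q$ below $b$. This is a contradiction.

In $A$, define $q(x)$ by $\lnot\St_\rej(x)\land\lnot\exists y\,N(x,y)$. Then the
first conjunct holds, and $a_t\in q$. If $Z_0(x)$ holds, then $a_t$ is a witness
for $x$. If $x$ has an $N$-predecessor, then this is outside $q$ and is a
witness. For every other $x$ we show $L_0(a_r,x)$ by induction on $r$, so that
$a_t$ is a witness by the third disjunct. For $r=0$ use~(\ref{eq-zero}). If
$L_0(a_r,x)$ holds and $L_0(a_{r+1},x)$ does not, then $a_r,x,a_{r+1},a_r$ is a
closed walk with edges (E7), (E2), (E4). Its weight is $2+0-1=1$, so it would
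be a defect. \qed
\end{proof}

\begin{proof}[Proposition~\ref{prop-ae}]
Put $\Phi_4(x,y)=\lnot Z_0(x)$. With nullary unknowns $m_0,\ldots,m_4$, let
\[F_M=\forall x\exists y\,\Bigl((m_0\lor\cdots\lor m_4)\land
\bigwedge_{l=0}^4\bigl(m_l\to\Phi_l(x,y)\bigr)\Bigr).\]
A structure has a good expansion if and only if, for some $l$, it has an
expansion that satisfies $\forall x\exists y\,\Phi_l$. The same is true of definable
expansions. If $M$ rejects, then $B_M$ has no good expansion, by
Props.~\ref{prop-defect} and~\ref{prop-gap} and because $Z_0(0)$ holds. This
proves~(a).

Suppose $M$ does not reject, and let $A$ be a structure. If $A$ has a defect,
Prop.~\ref{prop-defect} applies. If no element satisfies $Z_0$, use $\Phi_4$.
Otherwise start a path and extend it as long as possible. If it ends, then by
Prop.~\ref{prop-path} its last member does not satisfy $\St_\rej$, and
Prop.~\ref{prop-gap} applies. In all these cases $A$ has a definable good
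expansion. If the path is infinite, let $p_0$ be the set of its members and let
the other $p_i$ be empty. The edges (E3) show that $\forall x\exists y\,\Phi_0$ holds.
This proves~(b). If $M$ accepts, the last case is excluded by
Prop.~\ref{prop-path}, and Prop.~\ref{prop-local} gives~(c). \qed
\end{proof}

\subsection{The Prefix $\exists\exists\forall$ without Equality}

Validity is decidable for function-free sentences of this form. One binary
unknown, however, can take over the role of equality.

\begin{proposition}[Replacing Equality by a Binary Unknown]
\label{prop-eq}
From a prenex sentence $F$ one can compute an equality-free SP $F'[p]$ with the
same prefix, one additional binary known predicate and one binary unknown, such
that the following are equivalent: $\models F$; $F'[p]$ is solvable;
$\models\exists p\,F'$.
\end{proposition}

\begin{proof}
Bring the matrix into negation normal form. With fresh $E$ and $p$, replace
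each literal $s=t$ by $E(s,t)\lor\lnot E(s,s)$ and each literal $s\neq t$ by
$p(s,t)\land\lnot p(s,s)$. If $p$ is inequality, then each literal implies its
replacement. Hence $x_1\neq x_2$ is a solution if $F$ is valid. If $E$ is
equality, then each replacement implies its literal, whatever $p$ is. Hence
$\models\exists p\,F'$ implies $\models F$. \qed
\end{proof}

\subsection{Formulas with Functions}

\begin{proposition}[Reduction to a Single Quantifier]
\label{prop-fun}
From a machine $M$ one can compute equality-free SPs $F^\exists_M$ and
$F^\forall_M$ with the prefixes $\exists$ and $\forall$, over unary predicates, one
constant and four unary functions. Both satisfy (a) and (c) of
Prop.~\ref{prop-ae}, and $F^\forall_M$ also satisfies (b).
\end{proposition}

\begin{proof}
Use the predicates $Q_s$ and $Z$, a constant $c$ and functions $f,b,g_1,g_2$.
Define $\Lab_\lambda(x)$ as before, with $Z(g_jx)$ in place of $Z_j(x)$. Let $f^{-1}$
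stand for $b$ and $f^0$ for the identity. Put
$\Rej(x)=\St_{s_0}(c)\land\St_\rej(x)$ and
\begin{align*}
\OK(x)={}&\St_{s_0}(c)\land Z(c)\land g_1c=c\land g_2c=c\land\lnot Z(fx)\land bfx=x
\land{}\\
&\bigvee_{\lambda\text{ non-halting}}\Bigl(\Lab_\lambda(x)\land\St_{s(\lambda)}(fx)\land
\bigwedge_{j=1,2}g_jfx=f^{d_j(\lambda)}g_jx\Bigr).
\end{align*}
Obtain $\OK'$ by replacing each equation $v=v'$ with $q(v)\to q(v')$, using a
separate unary unknown $q$ for each equation. The equations occur positively,
so $\OK$ implies $\OK'$. With one more unary unknown $p$, let
\begin{align*}
F^\exists_M&=\exists x\,\bigl(\lnot\OK'(x)\land\lnot\Rej(x)\bigr),\\
F^\forall_M&=\forall x\,\bigl(p(c)\land(p(x)\to\lnot\Rej(x))\land
(p(x)\land\OK'(x)\to p(fx))\bigr).
\end{align*}
If $M$ rejects at time $n$, take the domain $\{0,\ldots,n\}$ with the states of
the run, $c=0$, $Z=\{0\}$, $fa=\min(a+1,n)$, $ba=\max(a-1,0)$ and $g_j=h_j$. Then
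$\OK$ holds below $n$ and $\Rej$ holds at $n$. No expansion satisfies either
sentence.

Suppose $M$ does not reject. In a given structure let $a_t$ be the value of
$f^tc$. If $t\geq1$ and $\OK(a_r)$ holds for all $r<t$, then $Z(a_0)$ holds, and
$\lnot Z(a_r)$ and $ba_r=a_{r-1}$ hold for $1\leq r\leq t$. Since $h_j(r)\leq r$,
induction on $r\leq t$ shows that $M$ makes at least $r$ steps, that $a_r$
carries the state at time $r$, and that $g_ja_r=a_{h_j(r)}$. So none of
$a_0,\ldots,a_t$ satisfies $\Rej$. This is also true for $t=0$, because $\Rej(c)$ is
contradictory.

Assume there is a least $t$ with $\lnot\OK(a_t)$. Interpret the unknown $q$ of an
equation $v=v'$ by the singleton containing the value of $v$ at $x=a_t$. At
$a_t$ each replacement is then equivalent to its equation, so $\OK'(a_t)$ fails.
With $p=\{a_0,\ldots,a_t\}$ we obtain a definable expansion that satisfies both
sentences. If there is no such $t$, then $M$ runs forever, and
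$p=\{a_0,a_1,\ldots\}$ satisfies $F^\forall_M$. This proves (b) for $F^\forall_M$
and, with Prop.~\ref{prop-local}, also (c) for both. \qed
\end{proof}

\section{Proof of the Classification and Two Variations}
\label{sec-assemble}

\subsection{Putting the Cases Together}

\begin{proof}[Theorem~\ref{thm-main}]
The positive statements are Props.~\ref{prop-crit} and~\ref{prop-table}. For the
negative ones let $k\geq2$. By Prop.~\ref{prop-ae}, the machines $M$ with
solvable $F_M$ form a set to which Prop.~\ref{prop-insep} applies. Hence this set
is $\mathrm{\Sigma}^0_1$-complete, and there is an unsolvable $F_M$ with
$\models\exists\pp\,F_M$. This settles (a) and (b) if $\forall\exists\in\Pi$. We may
thus assume $\Pi\subseteq\exists^*\forall^*$.

If the condition in (a) fails, then $\exists\forall\in\Pi$, or $u\geq2$ and
$\forall\forall\in\Pi$. Example~\ref{ex-fail} refutes the criterion in both cases.

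If (ii) and (iii) in (b) fail, then $\exists\exists\forall\in\Pi$. For an SP without
unknowns, solvability is validity. If equality is admitted, hardness thus
follows from (F3). If it is not and $u\geq2$, hardness follows from (F3) and
Prop.~\ref{prop-eq}. If it is not and $u=1$, the failure of (iii) gives
$\exists\exists\exists\forall\in\Pi$, and (F3) applies again. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm-fun}]
The negative statements follow in the same way from Props.~\ref{prop-fun}
and~\ref{prop-insep}. The criterion for $\exists^*$ is Prop.~\ref{prop-crit}(a).
For quantifier-free $F$ it remains to decide $\models\exists\pp\,F$, as in
\cite{ehw}. For each assignment of truth values to the atoms of $F$ with an
unknown predicate, insert these values into $F$ and conjoin
$\tup s\neq\tup t$ whenever $p_i(\tup s)$ is assigned true and $p_i(\tup t)$
false. The disjunction of the results is quantifier-free and equivalent to
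$\exists\pp\,F$, so (F2) applies. \qed
\end{proof}

\subsection{Sentences without Constants and Nullary Predicates}

The sentence $F_M$ makes one global choice by means of the nullary unknowns
$m_l$. Unary unknowns applied to a constant would serve as well. If both devices
are excluded, exactly one family of prefixes changes sides.

\begin{proposition}[Classification for Pure Sentences]
Restrict the classes of Theorem~\ref{thm-main} to sentences without constants
and without nullary predicates, known or unknown. Then the theorem holds with
$\forall\exists^*$ added to the right side of each inclusion.
\end{proposition}

\begin{proof}
Let $F$ have a prefix in $\forall\exists^*$, and suppose that every one-element
structure has a good expansion. Fix one for each isomorphism type. In an
arbitrary structure, interpret the unknowns on each tuple $(a,\ldots,a)$ according
to the expansion fixed for the relations induced on $\{a\}$, and as false
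elsewhere. This is definable, and it is good because each element can serve as
all of its own witnesses. So solvability and $\models\exists\pp\,F$ are both
equivalent to the decidable condition on one-element structures.

The negative results for prefixes in $\exists^*\forall^*$ used neither constants nor
nullary predicates. A prefix outside $\exists^*\forall^*\cup\forall\exists^*$ can be
shortened to $\exists\forall\exists$, $\forall\forall\exists$ or
$\forall\exists\forall$. Make the unknowns $m_l$ of $F_M$ unary. For the first prefix,
write $m_l(z)$ and prepend $\exists z$. For the other two, write $m_l(x)$, conjoin
$\bigwedge_l(m_l(x)\leftrightarrow m_l(z))$ to the matrix and insert $\forall z$ at
the required position. Proposition~\ref{prop-ae}(a)--(c) is preserved. \qed
\end{proof}

\subsection{Second-Order Formulas as Solutions}

The definitions in \cite{wernhard} also permit solutions with predicate
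quantifiers. This does not move the border between decidable and undecidable
classes in Theorems~\ref{thm-main} and~\ref{thm-fun}. A second-order solution
implies statement (3) of Prop.~\ref{prop-table} and $\models\exists\pp\,F$, so in the
decidable classes it implies a first-order solution. In the other classes, our
reductions show that no algorithm separates the SPs with a first-order
solution from those with $\not\models\exists\pp\,F$. Membership in
$\mathrm{\Sigma}^0_1$ and the failures of the validity criterion are claimed only
for first-order solutions.

\section{Conclusion}
\label{sec-concl}

Once unknowns of positive arity and binary known predicates are admitted,
validity of $\exists\pp\,F$ guarantees a solution only in prefix classes without
quantifier alternation. The disjunction over type tables reaches further. It
characterizes solvability, and yields a solution, in every class of
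Theorem~\ref{thm-main} in which solvability is decidable at all.

Some refinements are not covered by these results. We have bounded the arities
of predicates but not their number, and we have admitted either no functions
or arbitrary ones. The classes with a single unary function are the natural
next step. The validity criterion has not been classified for function-free
sentences whose known predicates are all monadic. The exact complexity has been
determined here only for $\forall^*$ with unbounded arities. For practical use one
would want to build tables on demand from counterexamples instead of listing
all types.

\end{document}
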